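# A Sharp Threshold for the Regret Ratio of Many Submodular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who combines $d$ submodular objectives with unknown weights can be served by a precomputed family of $k$ solutions, whose quality is measured by its regret ratio. The known near-optimal trade-offs between size and regret ratio treat $d$ as a constant, and they use submodularity only to call a single-objective algorithm. We ask what submodularity itself contributes when $d$ is large, and we answer this question for unconstrained nonnegative objectives. There is a threshold at regret ratio $3/4$. In the worst case, a fixed ratio in $(3/4,1)$ takes $\Theta(\log d)$ solutions, the ratio $3/4$ takes $d^{\Theta(1)}$, and a fixed ratio in $(0,3/4)$ takes $2^{\Theta(d)}$. We also determine how fast the threshold is crossed: for $d^3\le k\le 2^d$, the best regret ratio that can be guaranteed is $3/4-\Theta((\log k)/d)$. The lower bound holds for directed cut functions. A polynomial-time algorithm attains the upper bound up to a factor $\log d$ in the second term.

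## Introduction

Coverage, diversity, influence and saved cost are all modeled by submodular functions, and one application may involve many such criteria. A summary, for example, can be scored separately for every topic and every group of readers. Since users weigh the criteria differently, one would like a short list of solutions on which every user finds a good one.

Soma and Yoshida (2017) formalized this task using the *regret ratio*. This is the largest fraction of the optimum that a user with nonnegative weights can lose by choosing from the list. Given an $\alpha$-approximation algorithm for one objective, their coordinate-wise maximum method achieves regret ratio $1-\alpha/d$ with $d$ solutions. Later methods approach $1-\alpha$, but their error terms become small only when the list is exponentially long in $d$.

These analyses treat the solutions as an arbitrary point set in $\mathbb R^d_+$. Under general constraints this is unavoidable, because modular objectives with the constraint $|X|\le1$ encode every point set. For point sets, every fixed regret ratio below $1$ can require $2^{\Omega(d)}$ points: take the indicator vectors of exponentially many equal-sized subsets of $\{1,\dots,d\}$ with small pairwise overlaps.

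The lower bound and both experiments of Soma and Yoshida, however, have no constraint. In that setting submodularity restricts which point sets can occur. How long must the list be then?

### Our contributions

Let $R(d,k)$ be the best regret ratio that $k$ sets can guarantee for $d$ nonnegative submodular functions with no constraint. Our main result is that, for all large $d$,

$$R(d,k)=\frac34-\Theta\!\left(\frac{\log k}{d}\right)\qquad(d^3\le k\le 2^d).$$

Together with simpler bounds for other values of $k$, this gives the following picture. No bound depends on the size of the ground set.

| Target regret ratio | Number of sets in the worst case |
|---|---|
| fixed $\rho\in(3/4,1)$ | $\Theta(\log d)$ |
| $3/4$ | between $\Omega(\sqrt d)$ and $d$ |
| $3/4-\delta$, uniformly for $0\le\delta\le1/2$ | $2^{\Theta(\delta d+\log d)}$ |
| fixed $\rho\in(0,3/4)$ | $2^{\Theta(d)}$ |

The exponent is linear in $\delta$, whereas a standard concentration argument would suggest $\delta^2$. The table also shows that the ratio $1/2$, which earlier methods approach using double greedy (Buchbinder et al. 2012), cannot be guaranteed with $2^{o(d)}$ sets, even with unlimited computation.

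For the upper bound, we introduce the *gradient method*. It replaces each objective by a linear lower bound near the center of the cube, and then perturbs the uniform distribution in a few directions that serve all users. A version running in time polynomial in $k$ and the size of the ground set achieves $3/4-\Omega(\log k/(d\log d))$.

For the lower bound, we arrange directed cut functions on a binary tree. Whatever a set can gain at one level is offset by a loss at the next level.

### Related Work

The regret ratio comes from database theory (Nanongkai et al. 2010). For submodular objectives, Soma and Yoshida (2017) gave the bounds $1-\alpha+O(1/k)$ and $\Omega(1/k^2)$ when $d=2$. Feng and Qian (2021) obtained $1-\alpha+O(\sqrt{d-1}\,(d/(k-d))^{1/(d-1)})$. Wang, Zheng, and Meng (2023) improved the error term to $O((k-d)^{-2/(d-1)})$, which is nearly optimal for fixed $d$. Neither error term tends to zero when $k=2^{o(d)}$. For arbitrary point sets, the results of Barvinok (2014) give regret ratio $1-\Omega(1/\sqrt d)$ with $O(d)$ points.

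The constant $3/4$ originates with Feige, Mirrokni, and Vondrák (2011), who showed that a uniformly random set is a $1/4$-approximation. Chekuri, Ueltzen, and Vondrák (2026) combined this with a union bound to serve a finite class of functions. Our Theorem 5 is a routine variant of their argument.

Adamczyk, Ueltzen, and Vondrák (2026) constructed, for fixed $\epsilon>0$, a family of size polynomial in $n$ that gives a $(1/4-\epsilon)$-approximation for all nonnegative submodular functions on $n$ elements. They note that exceeding $1/4$ by a constant requires size exponential in $n$. Our families may be tailored to $d$ known functions, and their size is measured in $d$. Transferring that lower bound by using one objective per arc takes $d=n(n-1)$, so it cannot force more than $2^{O(\sqrt d)}$ sets.

The gradient method also needs to approximate a linear image of a cube by a polytope with few vertices. Random sign vectors do this for the cube itself (Khot and Naor 2008), and they have been combined with sparsification for zonotope containment (Eisenbrand et al. 2026). We follow that route in Lemma 11. With the linear-size sparsifiers of Reis and Rothvoss (2026), it also yields Lemma 9 up to constants. We give a short direct proof of Lemma 9, so that the main result does not depend on sparsification.

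## Preliminaries

Let $E$ be a finite ground set with $n=|E|$, and write $[d]=\{1,\dots,d\}$. A function $f:2^E\to\mathbb R_+$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq E$. We write $\mathrm{OPT}(f)=\max_{X\subseteq E}f(X)$. Given $f_1,\dots,f_d$ and $a\in\mathbb R^d_+$, let $f_a=\sum_i a(i)f_i$. The symbol $\log$ denotes the base-two logarithm. Implicit constants are absolute unless a parameter is declared fixed.

### Regret-minimizing family

The regret ratio of a nonempty family $\mathcal S\subseteq2^E$ is

$$\mathrm{rr}(\mathcal S)=\sup_{a\in\mathbb R^d_+}\left(1-\frac{\max_{S\in\mathcal S}f_a(S)}{\mathrm{OPT}(f_a)}\right),$$

where $0/0$ is read as $1$.

**Definition 1.** Let $R(d,k)$ be the supremum of $\min_{1\le|\mathcal S|\le k}\mathrm{rr}(\mathcal S)$ over all finite $E$ and all submodular $f_1,\dots,f_d:2^E\to\mathbb R_+$. Let $N(d,\rho)$ be the least $k$ with $R(d,k)\le\rho$.

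Since an objective may be repeated, $R(d,k)$ is nondecreasing in $d$.

### Multilinear extension

For $x\in[0,1]^E$, let $\mathcal D_x$ be the distribution of a set containing each element $e$ independently with probability $x(e)$. The *multilinear extension* of $f$ is $F(x)=\mathbb E_{X\sim\mathcal D_x}f(X)$. We write $F_i$ and $F_a$ for the extensions of $f_i$ and $f_a$.

If $f$ is submodular, all second partial derivatives of $F$ are nonpositive. Hence $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$, and $F$ is concave along nonnegative directions.

**Lemma 2** (Feige, Mirrokni, and Vondrák 2011)**.** *If $f$ is nonnegative and submodular, $X\subseteq E$, and $p,q\in[0,1]$, then $F(p\mathbf 1_X+q\mathbf 1_{E\setminus X})\ge p(1-q)f(X)$.*

*Proof.* The left side, call it $H(p,q)$, is nonnegative and concave in each variable. Thus $H(p,q)\ge pH(1,q)\ge p(1-q)H(1,0)$. ∎

In particular, $F(\frac12\mathbf 1)\ge\mathrm{OPT}(f)/4$, and so

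$$\sum_i a(i)\,\mathrm{OPT}(f_i)\le4F_a(\tfrac12\mathbf 1)\le4\,\mathrm{OPT}(f_a).\tag{1}$$

### Geometric tools

We identify a set $X$ with the point $\boldsymbol f(X)=(f_1(X),\dots,f_d(X))$.

**Lemma 3.** *For every distribution $\mathcal D$ on $2^E$, there is a family $\mathcal S$ of at most $d$ sets such that $\max_{S\in\mathcal S}f_a(S)\ge\mathbb E_{X\sim\mathcal D}f_a(X)$ for all $a\in\mathbb R^d_+$.*

*Proof.* Let $P$ be the convex hull of the points $\boldsymbol f(X)$ with $X$ in the support of $\mathcal D$, and let $y=\mathbb E\boldsymbol f(X)$. Take the largest $t\ge0$ with $y+t\mathbf 1\in P$. This point lies in a face of dimension at most $d-1$, possibly $P$ itself. By Carathéodory's theorem, it is a convex combination of at most $d$ vertices. Take the corresponding sets. ∎

We call such a family a *reduction* of $\mathcal D$. If $\mathcal D$ is listed explicitly, a reduction can be found by linear programming.

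We also use the standard volume bound: in a normed space of dimension at most $d$, every subset of the unit ball contains an $\epsilon$-net of itself with at most $(1+2/\epsilon)^d$ points.

**Lemma 4.** *$N(d,\rho)\le(1+2/\rho)^d$ for every $\rho>0$.*

*Proof.* Take a $\rho$-net of the points $\boldsymbol f(X)$ in the norm, on their span, whose unit ball is $\mathrm{conv}\{\pm\boldsymbol f(X):X\subseteq E\}$. For two sets at distance at most $\rho$, the values of $f_a$ differ by at most $\rho\,\mathrm{OPT}(f_a)$. ∎

## Algorithms

We describe two methods. The first uses only the uniform distribution and reaches the threshold. The second crosses it at the optimal rate.

### Uniform method

The uniform method outputs either a reduction of the uniform distribution on $2^E$ or $k$ independent samples from it.

**Theorem 5.** *We have $R(d,d)\le\frac34$. Moreover, $R(d,k)\le\frac34+\sqrt{\ln(2d)/(2k)}$ for every $k\ge1$.*

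*Proof.* The first claim follows from Lemmas 2 and 3. For the second, let $\epsilon=\sqrt{\ln(2d)/(2k)}$, and assume $\epsilon\le1/4$, as otherwise the claim is trivial.

By Hoeffding's inequality, the sample mean of $f_i$ is below $(1/4-\epsilon)\mathrm{OPT}(f_i)$ with probability at most $1/(2d)$. With probability at least $1/2$, this happens for no $i$. In that case, for every $a$, the sample mean of $f_a$ is at least

$$(\tfrac14-\epsilon)\sum_i a(i)\mathrm{OPT}(f_i)\ge(\tfrac14-\epsilon)\mathrm{OPT}(f_a).\qquad∎$$

### Gradient method

For $0<\eta\le1/6$, define the *averaged gradient* of $f$ by

$$g_\eta(f)=\frac1{2\eta}\int_{1/2-\eta}^{1/2+\eta}\nabla F(s\mathbf 1)\,ds\in\mathbb R^E.$$

This vector is linear in $f$. Therefore the averaged gradients of all the functions $f_a$ lie in one subspace of dimension at most $d$.

A finite set $Z\subseteq[-1,1]^E$ is *$\gamma$-norming* for a subspace $V\subseteq\mathbb R^E$ if

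$$\max_{z\in Z}\langle g,z\rangle\ge\gamma\|g\|_1\qquad\text{for every }g\in V.$$

> **Algorithm 1** Gradient method
>
> **Input:** Submodular functions $f_1,\dots,f_d:2^E\to\mathbb R_+$ and $\gamma\in(0,1/2]$.
>
> 1. Set $\eta\leftarrow\gamma/4$ and $V\leftarrow\mathrm{span}\{g_\eta(f_1),\dots,g_\eta(f_d)\}$.
> 2. Find a $\gamma$-norming set $Z$ for $V$.
> 3. For each $z\in Z\cup\{0\}$, let $\mathcal S_z$ be a reduction of $\mathcal D_{\frac12\mathbf 1+\eta z}$.
> 4. **Return** $\mathcal S=\bigcup_z\mathcal S_z$.

The idea is that a user who is poorly served by the uniform distribution has a large gradient. This dichotomy also underlies the nonadaptive $1/3$-approximation of Feige, Mirrokni, and Vondrák (2011). We cannot follow each user's gradient, but some direction in $Z$ correlates with it. A step of length $\eta$ in that direction gains $\Omega(\eta\gamma)$ and loses only $\eta^2$, relative to the optimum.

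**Analysis for the exact case.** We first assume that every step is carried out exactly, without regard to running time. In the next two lemmas, $f$ is nonnegative and submodular, $g=g_\eta(f)$, and $\phi(s)=F(s\mathbf 1)$. The first proof is a continuous form of the argument that marginal vectors lie in the core of a convex game (Shapley 1971).

**Lemma 6.** *For every $z\in[-1,1]^E$,*

$$F(\tfrac12\mathbf 1+\eta z)\ge(\tfrac14-\eta^2)\mathrm{OPT}(f)+\eta\langle g,z\rangle.$$

*Proof.* Let $s_\pm=1/2\pm\eta$ and $y=(\mathbf 1+z)/2\in[0,1]^E$. Then $\frac12\mathbf 1+\eta z=s_-\mathbf 1+2\eta y$. Since the gradient is nonincreasing,

$$\begin{aligned}
F(\tfrac12\mathbf 1+\eta z)-\phi(s_-)&=\int_0^{2\eta}\langle\nabla F(s_-\mathbf 1+ty),y\rangle\,dt\\
&\ge\int_0^{2\eta}\langle\nabla F((s_-+t)\mathbf 1),y\rangle\,dt\\
&=\eta\langle g,\mathbf 1\rangle+\eta\langle g,z\rangle.
\end{aligned}$$

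Now $\eta\langle g,\mathbf 1\rangle=(\phi(s_+)-\phi(s_-))/2$, so

$$F(\tfrac12\mathbf 1+\eta z)\ge\frac{\phi(s_+)+\phi(s_-)}2+\eta\langle g,z\rangle.$$

By Lemma 2, both $\phi(s_+)$ and $\phi(s_-)$ are at least $(1/4-\eta^2)\mathrm{OPT}(f)$. ∎

**Lemma 7.** $\|g\|_1\ge2\,\mathrm{OPT}(f)-\frac92F(\frac12\mathbf 1)$.

*Proof.* Let $X$ maximize $f$, and put $H(p,q)=F(p\mathbf 1_X+q\mathbf 1_{E\setminus X})$. For $s\in(0,1)$, concavity in each variable and Lemma 2 give

$$\partial_pH(s,s)\ge\frac{H(1,s)-\phi(s)}{1-s}\ge\mathrm{OPT}(f)-\frac{\phi(s)}{1-s},$$

$$-\partial_qH(s,s)\ge\frac{H(s,0)-\phi(s)}{s}\ge\mathrm{OPT}(f)-\frac{\phi(s)}{s}.$$

Adding these yields

$$\langle\nabla F(s\mathbf 1),\mathbf 1_X-\mathbf 1_{E\setminus X}\rangle\ge2\,\mathrm{OPT}(f)-\frac{\phi(s)}{s(1-s)}.$$

Average over $s\in[1/2-\eta,1/2+\eta]$. The average of the left side is at most $\|g\|_1$. On this interval $s(1-s)\ge2/9$, and the average of the concave function $\phi$ is at most $\phi(1/2)$. ∎

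**Theorem 8.** *Algorithm 1 outputs at most $d(|Z|+1)$ sets, and their regret ratio is at most $3/4-\gamma^2/16$.*

*Proof.* The size bound is immediate. Fix $a$ with $\mathrm{OPT}(f_a)>0$, and scale it so that $\mathrm{OPT}(f_a)=1$. If $F_a(\frac12\mathbf 1)>1/3$, then $\mathcal S_0$ contains a set of value more than $1/3\ge1/4+\gamma^2/16$.

Otherwise, Lemma 7 gives $\|g_\eta(f_a)\|_1\ge1/2$. Since $g_\eta(f_a)\in V$, some $z\in Z$ has $\langle g_\eta(f_a),z\rangle\ge\gamma/2$. By Lemma 6, $\mathcal S_z$ contains a set of value at least

$$\frac14-\eta^2+\frac{\eta\gamma}2=\frac14+\frac{\gamma^2}{16}.\qquad∎$$

It remains to find a small norming set.

**Lemma 9.** *Let $V\subseteq\mathbb R^E$ have dimension at most $d$, and let $m\ge1$ be an integer. Then $V$ has a $1/(24\sqrt m)$-norming set of size $O(2^{8d/m}\,d\log(2m))$.*

*Proof.* Assume $V\ne\{0\}$ and put $\epsilon=1/(12\sqrt m)$. Unit vectors and nets refer to the $\ell_1$ norm. Say that $z$ *detects* $g$ if $|\langle g,z\rangle|\ge\epsilon$.

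*Step 1. For any unit vectors $g_1,\dots,g_m$, some $z\in[-1,1]^E$ satisfies $|\langle g_j,z\rangle|\ge2\epsilon$ for at least $m/4$ indices $j$.*

Let $s_j(e)\in\{\pm1\}$ be the sign of $g_j(e)$, chosen arbitrarily at zeros. Draw independent uniform signs $\sigma_1,\dots,\sigma_m$. Let $z(e)$ be $\sum_j\sigma_js_j(e)/(3\sqrt m)$, truncated to $[-1,1]$.

Fix $j$, and call $e$ *free* if $|\sum_{i\ne j}\sigma_is_i(e)|\le2\sqrt m$. By Chebyshev's inequality, each $e$ is free with probability at least $3/4$. By Markov's inequality, $\sum_{e\text{ free}}|g_j(e)|\ge1/2$ with probability at least $1/2$. Condition on signs $(\sigma_i)_{i\ne j}$ for which this holds.

Changing $\sigma_j$ from $-1$ to $1$ decreases no term $g_j(e)z(e)$. For a free $e$ there is no truncation, so the term increases by $2|g_j(e)|/(3\sqrt m)$. The two values of $\langle g_j,z\rangle$ thus differ by at least $1/(3\sqrt m)=4\epsilon$, and one of them has absolute value at least $2\epsilon$. Hence each index succeeds with probability at least $1/4$, which proves Step 1.

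*Step 2. For any finite nonempty set $G$ of unit vectors in $V$, some $z\in[-1,1]^E$ detects at least a fraction $p_0=2^{-16-8d/m}$ of $G$.*

Let $K$ be the orthogonal projection of $[-1,1]^E$ onto $V$. It is a symmetric convex body in $V$, and projecting does not change inner products with vectors of $V$. Let $p$ be the largest fraction of $G$ detected by one point of $K$.

Draw $g_1,\dots,g_m\in G$ and $y\in K$ uniformly and independently. Let $q$ be the probability that $y$ detects $g_j$ for at least $m/8$ indices $j$. Conditioning on $y$ and taking a union bound over index sets gives $q\le2^mp^{m/8}$.

Next condition on $g_1,\dots,g_m$, and let $y^*\in K$ be the projection of the point from Step 1. For any $u\in K$, the points $(y^*+u)/2$ and $(y^*-u)/2$ lie in $K$ and sum to $y^*$. So one of them detects $g_j$ for at least $m/8$ indices. By the symmetry of $K$, the set of $u$ for which $(y^*+u)/2$ does so has at least half the volume of $K$. The map $u\mapsto(y^*+u)/2$ multiplies volume by at least $2^{-d}$, so $q\ge2^{-d-1}$.

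Comparing the two bounds gives $p\ge2^{-8(d+1+m)/m}\ge p_0$.

*Step 3. Covering a net.*

Take an $(\epsilon/2)$-net of the unit sphere of $V$ with at most $(1+4/\epsilon)^d$ points. Apply Step 2 repeatedly to the net points not yet detected. After $O(p_0^{-1}d\log(2m))$ rounds, none remain. Let $Z$ consist of the chosen points and their negatives. Every unit vector $g\in V$ is within $\epsilon/2$ of a detected point, so $\max_{z\in Z}\langle g,z\rangle\ge\epsilon/2$. ∎

**Corollary 10.** *There is an absolute constant $c>0$ such that, for all sufficiently large $d$ and all $d^3\le k\le2^d$,*

$$R(d,k)\le\frac34-\frac{c\log k}{d}.$$

*Proof.* Take $m=\lceil48d/\log k\rceil\le49d/\log k$ and $\gamma=1/(24\sqrt m)$. By Theorem 8 and Lemma 9, the output has size $O(k^{1/6}d^2\log d)$. This is at most $k$ for large $d$, because $k\ge d^3$. The regret ratio is at most $3/4-1/(9216m)$. ∎

**Analysis for the approximate case.** Now suppose that the objectives are given by value oracles. As usual, running times may also depend polynomially on the bit length of the values.

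We use the following theorem of Cohen and Peng (2015), an algorithmic form of a result of Talagrand (1990). Given $d\ge2$ vectors spanning $V\subseteq\mathbb R^E$, a randomized polynomial-time algorithm finds $w\in\mathbb R^E_+$ with at most $s=O(d\log d)$ nonzero entries such that, with probability at least $0.99$,

$$\tfrac12\|g\|_1\le\sum_e w(e)|g(e)|\le\|g\|_1\qquad\text{for all }g\in V.\tag{2}$$

We fix such a bound $s$, with $s\ge d$.

**Lemma 11.** *For any integer $m\ge1$, a $1/(8\sqrt m)$-norming set for $V$ of size $O(2^{4s/m}d\log(2m))$ can be found with probability at least $0.9$, in time polynomial in $n$ and this size bound.*

*Proof.* Assume (2), and draw independent uniform signs $\sigma(e)$. The functional $g\mapsto\sum_e\sigma(e)w(e)g(e)$ has norm at most $1$ on $(V,\|\cdot\|_1)$. By the Hahn–Banach theorem, it equals $\langle g,z\rangle$ on $V$ for some $z\in[-1,1]^E$. A linear program finds such a $z$.

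Fix a unit vector $g\in V$, and split the support of $w$ into at most $b=\lceil s/m\rceil$ blocks of size at most $m$. The sum $Y=\sum_{e\in I}\sigma(e)w(e)g(e)$ over a block $I$ is symmetric and satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund and Cauchy–Schwarz inequalities, with probability at least $3/32>1/16$,

$$Y\ge\tfrac12(\mathbb EY^2)^{1/2}\ge\frac1{2\sqrt m}\sum_{e\in I}w(e)|g(e)|.$$

The blocks are independent, so $\langle g,z\rangle\ge1/(4\sqrt m)$ with probability at least $16^{-b}$.

Take $O(16^bd\log(2m))$ independent draws of $z$. With probability at least $0.99$, every point of a fixed $1/(8\sqrt m)$-net of the unit sphere of $V$, of size at most $(1+16\sqrt m)^d$, satisfies this inequality for some draw. The draws then form the required set. The net is used only in the analysis. ∎

**Theorem 12.** *For sufficiently large $d$ and $d^3\le k\le2^d$, there is a randomized algorithm running in time polynomial in $n$ and $k$ that, with probability at least $2/3$, outputs at most $k$ sets with regret ratio at most*

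$$\frac34-\Omega\!\left(\frac{\log k}{d\log d}\right).$$

*Proof.* Let $m=\lceil24s/\log k\rceil$ and $\gamma=1/(8\sqrt m)$. Run Algorithm 1 with three changes.

1. Replace each $g_\eta(f_i)$ by an estimate $\hat g_i$ with $\ell_1$ error at most $\gamma\,\mathrm{OPT}(f_i)/128$. Each coordinate of $g_\eta(f_i)$ is the expectation of a marginal value in $[-\mathrm{OPT}(f_i),\mathrm{OPT}(f_i)]$. Thus $O(n^2\gamma^{-2}\log(nd))$ samples per coordinate suffice.
2. Obtain $Z$ by applying Lemma 11 to the span of the $\hat g_i$.
3. Before taking each reduction, replace the distribution by the empirical distribution of $O(\gamma^{-4}\log(d|Z|))$ samples. This changes the mean of each $f_i$ by at most $\gamma^2\mathrm{OPT}(f_i)/256$.

By Hoeffding's inequality, Lemma 11 and a union bound, all these guarantees hold together with probability at least $2/3$. The running time is polynomial, and the output has size $O(k^{1/6}d^2\log d)\le k$.

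Scale $a$ so that $\mathrm{OPT}(f_a)=1$. By (1), $\sum_i a(i)\hat g_i$ is within $\gamma/32$ of $g_\eta(f_a)$. If $F_a(\frac12\mathbf 1)\le1/3$, then Lemma 7 shows that some $z\in Z$ has

$$\langle g_\eta(f_a),z\rangle\ge\gamma\left(\frac12-\frac\gamma{32}\right)-\frac\gamma{32}\ge\frac\gamma2-\frac\gamma{16}.$$

Lemma 6 then gives $F_a(\frac12\mathbf 1+\eta z)\ge1/4+3\gamma^2/64$. If $F_a(\frac12\mathbf 1)>1/3$, the same bound holds with $z=0$. By (1), the third change loses at most $\gamma^2/64$. The regret ratio is therefore at most $3/4-\gamma^2/32$. ∎

## Lower Bound

We now show that Corollary 10 is optimal up to the value of $c$. The bounds in this section hold for every family, however it is computed. They use *directed cut functions*, which are nonnegative combinations of the submodular arc functions $S\mapsto\mathbf 1[e\in S,\ e'\notin S]$.

**Theorem 13.** *For every $d\ge28$, there are $d$ directed cut functions on at most $d^4$ elements such that, for every $k\ge1$, every family of at most $k$ sets has regret ratio at least*

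$$\frac34-\frac{2688\ln(8k)}{d}.$$

We construct the functions together with a random user whose optimum $T$ is $\Omega(d)$ with constant probability. For every fixed set, the excess of its value over $T/4$ will have an exponential tail on a scale independent of $d$. This is what produces $(\log k)/d$ in place of its square root.

**The objectives.** Choose $\ell=2^h$ with $28\ell\le d<56\ell$. Take a complete binary tree with $\ell$ leaves, where leaves have height $0$ and the root has height $h$. Let $\Sigma=\mathbb F_2^3$, and let $\mathcal A$ be the set of its $14$ affine planes. The ground set consists of the pairs $(u,w)$, where $u$ is a leaf and $w=(w_0,\dots,w_h)\in\Sigma^{h+1}$. It has $8\ell^4\le d^4$ elements.

For a node $v$ of height $i$ and a plane $A\in\mathcal A$, draw a random arc from $(u,w)$ to $(u,w')$ by making the following independent choices.

- The leaf $u$ is uniform among the leaves below $v$.
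- The words $w$ and $w'$ share a uniform prefix in positions $0,\dots,i-1$.
- The letter $w_i$ is uniform in $A$, and $w'_i$ is uniform in $\Sigma\setminus A$.
- All later letters of both words are uniform.

Define

$$f_{v,A}(S)=\Pr[(u,w)\in S,\ (u,w')\notin S].$$

These are $14(2\ell-1)\le d$ directed cut functions with values in $[0,1]$. Repeat one of them to obtain exactly $d$.

**The user.** Start the following process at the root. At a node $v$ of height $i$, with probability $2^{-i}$, *mark* $v$, choose a uniform plane $A_v\in\mathcal A$, and stop. Otherwise, continue independently at both children. A leaf that is reached is always marked.

Let $T$ be the number of marked nodes, and let

$$f_a=\sum_{v\text{ marked}}f_{v,A_v}.$$

Each leaf $u$ has exactly one marked ancestor $v$, possibly itself. Put $(u,w)$ into a set $X$ when $w_i\in A_v$, where $i$ is the height of this ancestor. Then $f_{v,A_v}(X)=1$ for every marked $v$, so

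$$\mathrm{OPT}(f_a)=T.\tag{3}$$

**Lemma 14.** *For every fixed set $S$,*

$$\mathbb E\exp\!\left(\frac{f_a(S)-T/4}{6}\right)\le\frac{97}{96}.$$

*Proof.* For a leaf $u$, a uniform word $w$, and $0\le i\le h+1$, let

$$\psi_i=\Pr[(u,w)\in S\mid u,w_0,\dots,w_{i-1}]-\tfrac12.$$

This is a martingale in $i$ with values in $[-1/2,1/2]$. For a node $v$ of height $i$, take $u$ uniform below $v$ and define

$$B_v=\mathbb E\psi_i^2,\qquad W_v=\mathbb E(\psi_{i+1}-\psi_i)^2,\qquad Q_v=\mathbb E\psi_{i+1}^2.$$

Then $Q_v=B_v+W_v\le1/4$. If $v$ has children $v'$ and $v''$, then

$$B_v=\tfrac12(Q_{v'}+Q_{v''}).\tag{4}$$

*One node.* Given $u,w_0,\dots,w_{i-1}$, the increment $\psi_{i+1}-\psi_i$ is a function of $w_i$ with mean zero. Let $\Delta_A$ be its average over $w_i\in A$. The $14$ numbers $\Delta_A$ are its seven nontrivial Fourier coefficients, each taken with both signs. For a uniform plane $A$, Parseval's identity therefore gives

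$$\mathbb E_A\Delta_A=0,\qquad\mathbb E_A\mathbb E\Delta_A^2=W_v/7.$$

Given the leaf and the prefix, the two endpoints of the random arc lie in $S$ independently, with probabilities $\frac12+\psi_i+\Delta_A$ and $\frac12+\psi_i-\Delta_A$. In particular, $|\Delta_A|\le1/2$. It follows that

$$\xi_{v,A}:=f_{v,A}(S)-\tfrac14=\mathbb E\left[(\tfrac12+\Delta_A)^2-\psi_i^2\right]-\tfrac14=\mathbb E[\Delta_A+\Delta_A^2]-B_v.$$

Since $|\Delta_A+\Delta_A^2|\le\frac32|\Delta_A|$ and $B_v\le1/4$, we have $\xi_{v,A}^2\le\frac92\mathbb E\Delta_A^2+\frac12B_v$. Thus

$$\mathbb E_A\xi_{v,A}=\frac{W_v}7-B_v,\qquad\mathbb E_A\xi_{v,A}^2\le\frac{9W_v}{14}+\frac{B_v}2.$$

Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathbb E_Ae^{\xi_{v,A}/6}\le1+\frac{W_v}{24}-\frac{11B_v}{72}.\tag{5}$$

*The whole tree.* Let $M_v$ be the expectation of $\exp(\frac16\sum_{x\text{ marked}}\xi_{x,A_x})$ when the marking process is started at $v$. We prove by induction on the height $i$ that

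$$M_v\le1+2^{-i}Q_v/24.$$

For a leaf, this follows from (5). For an internal node, put $p=2^{-i}$. The induction hypothesis, the arithmetic–geometric mean inequality and (4) give

$$M_{v'}M_{v''}\le\left(1+\frac{pB_v}{12}\right)^2\le1+\frac{13pB_v}{72}.$$

Combining this with (5),

$$\begin{aligned}
M_v&=(1-p)M_{v'}M_{v''}+p\,\mathbb E_Ae^{\xi_{v,A}/6}\\
&\le1+p\left(\frac{13B_v}{72}+\frac{W_v}{24}-\frac{11B_v}{72}\right)\le1+\frac{pQ_v}{24}.
\end{aligned}$$

At the root, this bound is at most $1+1/96$. ∎

*Proof of Theorem 13.* Each leaf is marked with probability

$$\prod_{i=1}^h(1-2^{-i})\ge\frac12\Big(1-\sum_{i\ge2}2^{-i}\Big)=\frac14.$$

Hence $\mathbb ET\ge\ell/4$. Since $T\le\ell$ always, $\Pr[T\ge\ell/8]\ge1/7$.

Let $|\mathcal S|\le k$. By Lemma 14, Markov's inequality and a union bound, the probability that some $S\in\mathcal S$ has $f_a(S)\ge T/4+6\ln(8k)$ is at most $97/768<1/7$. So there is an outcome in which $T\ge\ell/8$ and no such $S$ exists. For this outcome, (3) gives

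$$\frac{\max_{S\in\mathcal S}f_a(S)}{\mathrm{OPT}(f_a)}\le\frac14+\frac{48\ln(8k)}{\ell}\le\frac14+\frac{2688\ln(8k)}d.\qquad∎$$

For small families, single arcs give stronger bounds.

**Theorem 15.** *If $2^k<\lfloor\sqrt d\rfloor$, then $R(d,k)=1$. If $3k+2\le\sqrt d$, then $R(d,k)>3/4$.*

*Proof.* Let $n=\lfloor\sqrt d\rfloor$, and take all $n(n-1)$ arc functions on $[n]$ as objectives. Consider any sets $S_1,\dots,S_k$. If $2^k<n$, two elements belong to exactly the same sets $S_j$. The arc between them has value zero on the whole family, which proves the first claim.

Now suppose $n\ge3k+2$. We refine the proof of Radon's theorem. Let $x_j=2\cdot\mathbf 1_{S_j}-\mathbf 1$, let $L=\mathrm{span}\{\mathbf 1,x_1,\dots,x_k\}$, and let $r=\dim L^\perp\ge2k+1$. For $\sigma\in\{\pm1\}^n$, define the cone

$$C_\sigma=\{y\in L^\perp:\sigma(e)y(e)\ge0\text{ for all }e\}.$$

The space $L^\perp$ projects isomorphically onto some $r$ coordinates. Each sign pattern on these coordinates extends to a $\sigma$ for which $C_\sigma$ has nonempty interior in $L^\perp$. There are therefore at least $2^r$ such $\sigma$.

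The space $L$ projects injectively onto at most $k+1$ coordinates, so it contains at most $2^{k+1}$ sign vectors. Since $2^r>k2^{k+1}$, we can choose $\sigma$ such that $C_\sigma$ has nonempty interior and none of the coordinatewise products $\sigma x_j$ lies in $L$. Each functional $y\mapsto\langle y,\sigma x_j\rangle$ is then nonzero on $L^\perp$. Hence some $y\in C_\sigma$ has $\langle y,\sigma x_j\rangle\ne0$ for every $j$.

Because $y\perp\mathbf 1$, we may scale $y$ so that $y=\mu-\nu$ for probability distributions $\mu$ and $\nu$ with disjoint supports. Because $y\perp x_j$, we have $\mu(S_j)=\nu(S_j)=:p_j$. Moreover,

$$0\ne\langle y,\sigma x_j\rangle=\langle\mu+\nu,x_j\rangle=2(2p_j-1).$$

Give the arc $(e,e')$ weight $\mu(e)\nu(e')$. The resulting function $\mu(S)(1-\nu(S))$ has optimum $1$, but its value at each $S_j$ is $p_j(1-p_j)<1/4$. There are only finitely many families on $[n]$, so $R(d,k)>3/4$. ∎

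We can now collect the bounds.

**Corollary 16.** *For all sufficiently large $d$, the following hold.*

1. *$R(d,k)=3/4-\Theta((\log k)/d)$, uniformly for $d^3\le k\le2^d$.*
2. *$N(d,\rho)=\Theta(\log d)$ for fixed $\rho\in(3/4,1)$.*
3. *$(\sqrt d-2)/3<N(d,3/4)\le d$.*
4. *$N(d,\rho)=2^{\Theta(d)}$ for fixed $\rho\in(0,3/4)$.*
5. *$\log N(d,3/4-\delta)=\Theta(\delta d+\log d)$, uniformly for $0\le\delta\le1/2$.*

*Proof.* Part 1 combines Corollary 10 and Theorem 13. Parts 2 and 3 follow from Theorems 5 and 15. Part 4 follows from Lemma 4 and Theorem 13.

The lower bound in part 5 follows from part 3 and Theorem 13. For the upper bound, let $c$ be the constant of Corollary 10. If $\delta\le c$, apply that corollary with $k=\max\{d^3,\lceil2^{\delta d/c}\rceil\}$. If $\delta>c$, Lemma 4 gives $N(d,3/4-\delta)\le9^d=2^{O(\delta d)}$. ∎

For symmetric objectives, meaning $f_i(S)=f_i(E\setminus S)$, the threshold moves to $1/2$. A uniformly random set is then a $1/2$-approximation (Feige, Mirrokni, and Vondrák 2011), so the proof of Theorem 5 applies with $1/2$ in place of $3/4$. Conversely, take the undirected cut functions $f_{v,A}(S)+f_{v,A}(E\setminus S)$, for which the user's optimum is still $T$. Applying the proof of Theorem 13 to a family together with its complements gives regret ratio at least $1/2-O(\log(2k)/d)$.

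## Conclusions

Without constraints, submodularity allows logarithmically many solutions to achieve any fixed regret ratio above $3/4$, whereas general point sets need exponentially many. Improving on $3/4$ by $\delta$ takes $2^{\Theta(\delta d+\log d)}$ solutions, and the gradient method attains this rate for small $\delta$. These are worst-case results. We have not optimized the constants or evaluated the methods experimentally.

Three gaps remain. The size needed at exactly $3/4$ is determined only to lie between $\Omega(\sqrt d)$ and $d$. The polynomial-time algorithm given here loses a factor $\log d$ in its improvement over $3/4$. For symmetric objectives, we have located the threshold but bounded the rate of crossing it from one side only.
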